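# On the minimal frequentist coverage of Bayesian credible intervals for a lower bounded parameter with unknown scale

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a lower bounded parameter and a symmetric, unimodal pivot, Marchand and Strawderman (2006) show that the $100(1-\alpha)\%$ HPD interval under a truncated right Haar prior has frequentist coverage above $\frac{1-\alpha}{1+\alpha}$. Marchand, Strawderman, Bosa and Lmoudden (2008) obtain the bound $1-\frac{3\alpha}{2}$ for logconcave location models, and suggest that it may also hold for a normal mean with unknown variance. We prove that it does, for every $\alpha$ and every number of degrees of freedom. For credibility of 90% or more we find the best possible bound: the infimum of the coverage over all parameter values and degrees of freedom equals the minimal coverage with known variance. For a general pivotal distribution, we determine the best possible bound under a sign symmetry condition, and show that it always exceeds $\frac{1-\alpha}{1+\alpha}$. Examples include linear models with normal, multivariate Student and spherically symmetric errors.

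## 1. Introduction

Let $X\sim N(\theta,\sigma^2)$ and $W\sim\sigma^2\chi^2_r$ be independent, with $\theta\ge0$ and $\sigma>0$ unknown. Let $C_r(\theta,\sigma)$ be the frequentist coverage of the $100(1-\alpha)\%$ highest posterior density (HPD) interval for $\theta$ under the prior $\sigma^{-1}1_{[0,\infty)}(\theta)$. Zhang and Woodroofe [11] prove that

$$C_r(\theta,\sigma)\ge\frac{1-\alpha}{1+\alpha},\tag{1}$$

following work of Roe and Woodroofe [9] for known $\sigma$. Marchand and Strawderman [6, Theorem 1] extend this bound to a general class of models with a symmetric and unimodal linear pivot. Much of the interest in such guarantees comes from particle physics [5].

For location models with a symmetric logconcave density, Marchand, Strawderman, Bosa and Lmoudden [8] identify the minimal coverage and show that it is at least $1-\frac{3\alpha}2$. This improves on (1) when $\alpha<1/3$. For the normal model with known variance, their Lemma 5 and Corollary 3 show that the minimum occurs at $\theta=2z\sigma$, where $z=\Phi^{-1}(\frac1{1+\alpha})$, and equals

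$$C^*(\alpha)=\frac1{1+\alpha}-\bar\Phi(x_*),\quad\text{where}\quad\bar\Phi(x_*)=\frac\alpha2+\frac{1-\alpha}2\,\bar\Phi(x_*+2z).\tag{2}$$

Here $\bar\Phi=1-\Phi$, and the unique positive solution $x_*$ exceeds $z$.

Remark 5 of [8] points to numerical evidence that $1-\frac{3\alpha}2$ may remain valid with unknown variance, where the Student pivot is not logconcave. Later work has gone in other directions. The bound (1) is obtained for classes of credible intervals without symmetry in [7], and $1-\frac{3\alpha}2$ is obtained for such classes under logconcavity in [2]. Spike-and-slab priors with a known error distribution are treated in [1], and the unknown variance interval is studied by simulation in [4]. To our knowledge, (1) has remained the best proven bound for that interval.

Our main result, Theorem 2, answers the question raised in [8] and goes beyond it. We show that

$$C_r(\theta,\sigma)>1-\frac{3\alpha}2\ \ \text{for all }\alpha,r,\theta,\sigma,\qquad\text{and}\qquad\inf_{r,\theta,\sigma}C_r(\theta,\sigma)=C^*(\alpha)\ \ \text{for }\alpha\le0.1.$$

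At the usual levels, estimating the variance therefore costs nothing in minimal coverage.

| Credibility | Bound (1) | $1-3\alpha/2$ | Best possible bound $C^*(\alpha)$ |
|---|---|---|---|
| 0.90 | 0.8182 | 0.850 | 0.8591 |
| 0.95 | 0.9048 | 0.925 | 0.9274 |
| 0.99 | 0.9802 | 0.985 | 0.9851 |

Section 2 deals with the general setting of [6] and gives the best possible bound for each pivotal distribution. Section 3 treats the normal model. Section 4 contains examples, one of which shows that a Student pivot does not by itself imply the bound $1-\frac{3\alpha}2$. The only numerical work in the proofs is the evaluation of elementary functions and of $\Phi$ at finitely many points.

## 2. Symmetric models

We observe $X$, whose distribution depends on $\theta$, and estimate a function $\tau(\theta)\ge0$. Our first assumption is that of [6, Theorem 1].

**Assumption 1.** There is a pivot $T=\frac{a_1(X)-\tau(\theta)}{a_2(X)}$, with $a_2>0$, whose cdf $G$ has a density $g$ that is symmetric and strictly unimodal about 0. There is a prior $\pi_H$ on the unrestricted parameter space under which the posterior cdf of $T$ is also $G$. The prior used is $\pi_0(\theta)=\pi_H(\theta)1_{[0,\infty)}(\tau(\theta))$.

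In location and location-scale models, the right Haar prior has the required property [6, Corollary 1].

**Definition 1.** Put $\bar G=1-G$, $\beta=\frac\alpha{1+\alpha}$ and $\kappa=\frac{1-\alpha}2$. Define $d_0<d_1$ by $\bar G(d_0)=\beta$ and $\bar G(d_1)=\alpha/2$, and let

$$\psi(y)=\min\Big\{\alpha G(y),\ \frac\alpha2+\kappa\bar G(y)\Big\}.$$

Note that $\beta-\frac\alpha2=\kappa\beta=\alpha(\frac12-\beta)$. The function $\psi$ equals the first term for $y\le d_0$ and the second for $y\ge d_0$, and its maximum is $\beta$.

With $Y=a_1(X)/a_2(X)$, part (a) of [6, Theorem 1] says that the HPD interval is the nonnegative part of $a_1(X)\pm a_2(X)G^{-1}(1-\psi(Y))$. Its coverage $C(\theta)$ thus satisfies

$$1-C(\theta)=P_\theta\big(\bar G(|T|)<\psi(Y)\big).\tag{3}$$

The bound (1) comes from $\psi\le\beta$. Part (c) of Theorem 1 below shows that a further condition is needed to improve it.

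**Assumption 2.** For each $\theta$, the pairs $(T,a_2(X))$ and $(-T,a_2(X))$ have the same distribution.

This is automatic when $a_2$ is constant. It also holds when $a_1(X)-\tau(\theta)$ is symmetric conditionally on $a_2(X)$, as in the normal model.

**Theorem 1.** *For $0<\bar G(t)<\beta$, let $s_0(t)=t+G^{-1}(\bar G(t)/\alpha)$. Let $\mathcal D$ be the set of such $t$ for which $\bar G(t)<\frac\alpha2+\kappa\bar G(t+s_0(t))$.*

(a) *Under Assumptions 1 and 2, for all $\theta$ with $\tau(\theta)\ge0$,*
$$C(\theta)\ge\frac1{1+\alpha}-\int_{\mathcal D}g(t)\,dt.$$

(b) *For each $G$ and $\alpha$, no larger bound holds for all models satisfying Assumptions 1 and 2.*

(c) *For each $G$ and $\alpha$, no bound larger than $\frac{1-\alpha}{1+\alpha}$ holds under Assumption 1 alone.*

*Proof.* **(a)** Put $S=\tau(\theta)/a_2(X)$, so that $Y=S+T$. By (3) and Assumption 2,

$$1-C(\theta)=\tfrac12E_\theta\Big[1\{\bar G(|T|)<\psi(S-|T|)\}+1\{\bar G(|T|)<\psi(S+|T|)\}\Big].$$

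Both indicators vanish unless $|T|>d_0$. If the first equals 1, then $S>s_0(|T|)$. If both equal 1, it follows that $|T|\in\mathcal D$. Hence
$$1-C(\theta)\le\tfrac12P(|T|>d_0)+\tfrac12P(|T|\in\mathcal D)=\beta+\int_{\mathcal D}g.$$

**(b)** Note that $s_0(t)>0$, since $\bar G(t)/\alpha>G(-t)$. Let $T\sim G$, and let $V$ be uniform on $(0,1)$ and independent of $T$. Put $S=s_0(|T|)+\epsilon V$ if $|T|>d_0$, and $S=\epsilon V$ otherwise. Then
$$(X_1,X_2)=(\theta_1+\theta_2T/S,\ \theta_2/S)$$
is a location-scale model with a joint density. It satisfies both assumptions, with $\tau(\theta)=\theta_1$ and $a_i(X)=X_i$.

At $\theta=(1,1)$ we have $\tau(\theta)/a_2(X)=S$. If $|T|>d_0$, the first indicator above equals 1 for all small $\epsilon$, because $G^{-1}(\bar G(|T|)/\alpha)<d_0$. If $|T|\in\mathcal D$, so does the second. By dominated convergence, the bound in (a) is approached as $\epsilon\to0$.

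**(c)** Modify the construction by taking $S=\epsilon V$ whenever $T>0$. Since $\psi(t)>\bar G(t)$ for $t>d_0$, the probability in (3) now tends to $2\beta$. □

**Corollary 1.** *Under Assumptions 1 and 2, let $\delta=\max_{d_0\le t\le d_1}\bar G(2t)/\bar G(t)$. Then $\delta<1$ and*

$$C(\theta)\ge\frac1{1+\alpha}-\frac{\alpha}{2-(1-\alpha)\delta}>\frac{1-\alpha}{1+\alpha}.\tag{4}$$

*In particular, $C(\theta)>1-\frac{3\alpha}2$ whenever*

$$\delta<\frac{4\alpha}{(1-\alpha)(1+3\alpha)}.\tag{5}$$

*Proof.* We have $\delta<1$ because $\bar G$ is strictly decreasing on the support of $g$. If $t\in\mathcal D$ and $t\le d_1$, then $s_0(t)\ge t$, so $\bar G(t)<\frac\alpha2+\kappa\delta\bar G(t)$. The last inequality is trivial for $t>d_1$. Thus $\bar G(t)<\alpha/(2-(1-\alpha)\delta)$ on $\mathcal D$, which gives (4). Comparing (4) with $1-\frac{3\alpha}2$ gives (5). □

**Remark 1.** If $\bar G$ is logconcave, then $\bar G(2t)\le2\bar G(t)^2$, so $\delta\le2\beta$ and (5) holds. This recovers the bound of [8], and in particular $C^*(\alpha)>1-\frac{3\alpha}2$. For a Student pivot, however, $\delta\to2^{-r}$ as $\alpha\to0$, and (5) fails. The next section uses the distribution of $W$ to overcome this.

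## 3. Normal models with unknown variance

We return to the model of the Introduction, with $r\ge1$ an integer, and write $n=r+1$. Take $T=(X-\theta)/\sqrt W$ and $Y=X/\sqrt W$, so that

$$g(t)=k_r(1+t^2)^{-n/2},\qquad k_r=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma(r/2)}.$$

We use the notation

$$c(t)=\frac t{\sqrt{1+t^2}},\qquad\eta(t)=\frac{tg(t)}{\bar G(t)},$$
$$c_i=c(d_i),\qquad\gamma=c_0^2,\qquad\eta_0=\eta(d_0),\qquad p=d_0g(d_0)=\beta\eta_0.$$

We first collect some distributional facts. Part (b) of Lemma 1 is due to Wallace [10]. The comparison behind part (c) is an instance of the dispersive ordering of Lewis and Thompson [3].

**Lemma 1.**

(a) *On $(0,\infty)$, $\eta$ increases to the limit $r$, and $\eta(t)\ge rc(t)^2$. Hence $\delta=\bar G(2d_0)/\beta$ and, for $0<t\le y$,*
$$\frac{\bar G(y)}{\bar G(t)}\le\min\Big\{\Big(\frac ty\Big)^{\eta(t)},\ \Big(\frac{1+t^2}{1+y^2}\Big)^{r/2}\Big\}.\tag{6}$$

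(b) *For $t\ge0$, $\bar G(t)\ge\bar\Phi\big(\sqrt{r\log(1+t^2)}\big)\ge\bar\Phi(\sqrt r\,t)$.*

(c) *For $r\ge2$, $\eta_0\ge(1-2\beta)(2-2\beta)$ and $\delta\le\{1+3(1-2\beta)^2\}^{-1}$.*

(d) *We have $p\le\frac14$ and $k_r\le\sqrt{r/(2\pi)}$. For $r\ge4$, $k_r\ge\frac38\sqrt r$.*

*Proof.* **(a)** The quantity $1/\eta(t)=\int_1^\infty\{(1+t^2)/(1+s^2t^2)\}^{n/2}ds$ decreases to $1/r$. Also,
$$c(t)\bar G(t)\le\int_t^\infty c(s)g(s)\,ds=g(t)\sqrt{1+t^2}/r.$$
The remaining claims follow by integrating $-(\log\bar G)'(s)=\eta(s)/s$.

**(b)** The density of $\sqrt{\log(1+T^2)}$ is proportional to $e^{-rx^2/2}\{x^2/(1-e^{-x^2})\}^{1/2}$. The second factor increases, so this variable is stochastically larger than $|N(0,1/r)|$.

**(c)** For $r=2$ we have $\bar G=(1-c)/2$ and $\eta=c(1+c)$. So $c_0=1-2\beta$, and both claims follow from (a).

For general $r$, show the dependence on $r$ by a subscript, and define $I_r$ by $I_r(\bar G_r(t))=tg_r(t)$. Since $I_r'(\bar G_r(t))=nc(t)^2-1$, the function $I_r$ is concave. For $r>2$, $T_2$ is distributed as $T_r/U$, with $U^2\sim\mathrm{Beta}(1,\frac r2-1)$ independent of $T_r$. Jensen's inequality gives
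$$tg_2(t)=E\,I_r(\bar G_r(Ut))\le I_r(\bar G_2(t)),$$
that is, $I_r\ge I_2$. The identities $\eta_0=I_r(\beta)/\beta$ and $\int_{\delta\beta}^{\beta}du/I_r(u)=\log2$ then carry both claims from 2 to $r$.

**(d)** We have $g(t)=E[\chi_r\phi(t\chi_r)]$, where $\phi=\Phi'$. Hence $tg(t)\le\phi(1)<\frac14$ and $k_r\le\phi(0)\sqrt r$. The last claim follows from $k_4=\frac34$, $k_5=\frac8{3\pi}$ and $k_{r+2}/k_r=(r+1)/r\ge\sqrt{(r+2)/r}$. □

**Lemma 2.** *If $\rho\sim\chi_n$, then for all $x,h>0$,*
$$P(x\le\rho\le xe^h)\le1-2\bar\Phi\big(h\sqrt{n/2}\big)\le h\sqrt{n/\pi}.$$

*Proof.* The density of $\log(\rho^2/n)$ is proportional to $\exp\{-\frac n2(e^u-1-u)\}$. Its most probable interval of length $2h$ is a level set $\{e^u-1-u\le K(h)\}$. Equating the values at the two endpoints gives
$$K(h)=h\coth h-1+\log\frac{\sinh h}h.$$
As a function of $h$, the probability of this level set is a cdf with density proportional to $e^{-nK(h)/2}$. Now $K'(h)=h-(h\coth h-1)^2/h\le h$. The ratio of this density to the half-normal density proportional to $e^{-nh^2/4}$ is therefore increasing, which gives the first inequality. The second follows from $\phi\le\phi(0)$. □

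The radius $\rho=\sqrt{(X-\theta)^2+W}/\sigma$ has the $\chi_n$ distribution and is independent of $T$. With $\Lambda=\theta/(\sigma\rho)$, we have

$$Y=T+\Lambda\sqrt{1+T^2}.$$

We will show that the conditional coverage given $\Lambda$ is poor only on a short range of values of $\log\Lambda$, and that $\log\Lambda$ cannot concentrate there.

**Definition 2.** For $\lambda\ge0$, let $y_\pm(t)=\lambda\sqrt{1+t^2}\pm t$ and
$$t_\pm=\inf\{t>0:\bar G(t)<\psi(y_\pm(t))\},$$
with $\inf\emptyset=\infty$. Define $J_\pm(\lambda)$ by $\bar G(t_\pm)=\frac\alpha2+\kappa\beta J_\pm(\lambda)$, and put $F=J_++J_-$.

Conditioning on $\Lambda$ in (3) gives

$$1-C_r(\theta,\sigma)\le\alpha+\kappa\beta\,EF(\Lambda).\tag{7}$$

For comparison, with $j_*=\bar\Phi(x_*+2z)/\beta>0$,

$$1-C^*(\alpha)=\alpha+\kappa\beta(1+j_*),\qquad\frac{3\alpha}2=\alpha+\kappa\beta\,\frac{1+\alpha}{1-\alpha}.\tag{8}$$

Since $\psi\le\beta$, we have $t_\pm\ge d_0$ and $J_\pm\le1$. When $t_\pm$ is finite, continuity gives

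$$\bar G(t_\pm)\le\psi(y_\pm(t_\pm)).\tag{9}$$

Consequently, for $0\le x\le1$,

$$\bar G(y_\pm(t_\pm))\le x\,\bar G(t_\pm)\quad\Longrightarrow\quad J_\pm(\lambda)\le f_\alpha(x):=\frac{(1+\alpha)x}{2-(1-\alpha)x}.\tag{10}$$

The function $f_\alpha(x)$ increases in both $x$ and $\alpha$. Finally, put
$$x_1=(1+3\gamma)^{-r/2},\qquad x_2=(1+8\gamma)^{-r/2},\qquad A=f_\alpha(x_1),\qquad B=f_\alpha(x_2).$$

**Lemma 3.**

(a) *$J_+$ is positive and decreasing, and it is convex on $[0,\sqrt r]$. Also $J_+(\lambda)\le f_\alpha\big((1+2\lambda c_0+\lambda^2)^{-r/2}\big)$, so that $J_+(c_0)\le A$ and $J_+(2c_0)\le B$.*

(b) *$F(\lambda)\le A$ for $\lambda\le c_1$, and $F(\lambda)\le1+A$ for all $\lambda$.*

(c) *For $m\ge2$, $J_-(m)\le f_\alpha((m-1)^{-r})$ and $J_-(mc_1)\le f_\alpha((m-1)^{-\eta_0})$.*

(d) *$J_-(mc_0)\le1-2p(2-m)$ for $1\le m\le2$, and $J_-(mc_0)\le(2/m)^{\eta_0}$ for $m\ge2$.*

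*Proof.* Write $c=c(t)$ and $\ell_\pm=(1\pm2\lambda c+\lambda^2)^{1/2}$, so that $1+y_\pm(t)^2=(1+t^2)\ell_\pm^2$.

**(a)** Let $Q(t,\lambda)=\bar G(t)-\kappa\bar G(y_+(t))$. Since $1+\lambda c\le\ell_+$,

$$\frac{\partial Q}{\partial t}=-g(t)\{1-\kappa(1+\lambda c)\ell_+^{-n}\}\le-\tfrac12g(t).\tag{11}$$

Also $Q(d_0,\lambda)\ge\alpha/2>Q(d_1,\lambda)$. Thus $t_+$ is the unique positive root of $Q=\alpha/2$, and $J_+>0$. Implicit differentiation gives

$$-\beta J_+'(\lambda)=\frac{k_r(1+t^2)^{-r/2}\ell_+^{-n}}{1-\kappa(1+\lambda c)\ell_+^{-n}}\quad\text{at }t=t_+.$$

So $t_+$ increases with $\lambda$, and the numerator decreases. The logarithmic derivatives of $(1+\lambda c)\ell_+^{-n}$ in $\lambda$ and in $c$ are
$$\frac c{1+\lambda c}-\frac{n(\lambda+c)}{\ell_+^2}\qquad\text{and}\qquad\lambda\Big(\frac1{1+\lambda c}-\frac n{\ell_+^2}\Big).$$
Both are nonpositive when $\lambda^2\le r$. The denominator therefore increases on that range, which proves convexity. The upper bound follows from (6) and (10).

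**(b)** Let $\lambda=mc_0$ with $m\le1$. For $t\ge d_0$ we have $y_-(t)=t(\lambda/c-1)\le-(1-m)d_0$. By (9) and the convexity of $G$ on $(-\infty,0]$,
$$\bar G(t_-)\le\alpha G(-(1-m)d_0)\le\tfrac\alpha2-(1-m)\kappa\beta.$$
Hence $J_-\le m-1$. Part (a) gives $J_+\le1-m+mA$, so $F\le A$.

For $\lambda\ge c_0$ we have $J_+\le A$. It remains to show that $J_-(\lambda)>0$ forces $\lambda>c_1$. In that case $t=t_-<d_1$, and $y=y_-(t)>0$ by (9). The variable $\operatorname{arsinh}T$ has the logconcave density $k_r\cosh^{-r}$, so its hazard rate on $[0,\infty)$ is at least $2k_r$. Using (9) again,
$$2k_r(\operatorname{arsinh}d_1-\operatorname{arsinh}t)\le\log\frac{\bar G(t)}{\alpha/2}\le\log(2G(y))<2k_ry.$$
Therefore
$$c_1-c(t)=\int_t^{d_1}\frac{ds}{(1+s^2)^{3/2}}\le\frac{\operatorname{arsinh}d_1-\operatorname{arsinh}t}{\sqrt{1+t^2}}<\frac y{\sqrt{1+t^2}}=\lambda-c(t).$$

**(c)** The bounds in (c) and (d) are positive, so in both parts we may suppose that $j=J_-(\lambda)>0$. Then $t=t_-\in[d_0,d_1)$ and $y=y_-(t)>0$.

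If $\lambda=m$, then $y\ge t$ and $\ell_-\ge m-1$. If $\lambda=mc_1$, then $y/t=\lambda/c(t)-1\ge m-1$. Apply (6) and (10).

**(d)** By (9) and the definition of $j$,
$$G(y)\ge\tfrac12+j(\tfrac12-\beta),\qquad\bar G(y)\ge j\beta,\qquad\bar G(t)=\beta\{1-\kappa(1-j)\}\ge j\beta.$$
By (6), both $t$ and $y$ are at most $d_0j^{-1/\eta_0}$. Since $\lambda=(t+y)/\sqrt{1+t^2}$, we get $m\le(t+y)/d_0\le2j^{-1/\eta_0}$. This is the second claim.

For the first claim, $g\ge g(d_0)$ on $[0,d_0]$ gives
$$\frac{\min(y,d_0)}{d_0}\ge1-\frac{(1-j)(\frac12-\beta)}p.$$
Also, by (6), $\eta_0\log(t/d_0)\le-\log\{1-\kappa(1-j)\}\le1-j$. Hence $d_0/t\ge1-(1-j)\beta/p$. Since $ab\ge a+b-1$ for $a,b\in[0,1]$,
$$m\ge\frac\lambda{c(t)}=1+\frac yt\ge2-\frac{1-j}{2p}.\qquad\square$$

The next two lemmas bound $EF(\Lambda)$ for $\theta>0$. The first covers the cases where the heavy tails of the pivot matter most.

**Lemma 4.**

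(a) *If $\alpha\le0.1$, and either $r\le3$ or $\gamma\ge\frac12$, then $EF(\Lambda)<1$.*

(b) *If $\alpha\le0.2$ and $r=1$, then $EF(\Lambda)<1.04$.*

*Proof.* Suppose that $\lambda_1>c_1$ and that $F(\lambda_1/v)\le w(v)$ on $(0,1)$, with $w$ increasing. Given $\Lambda>\lambda_1$, the variable $\lambda_1/\Lambda$ has density proportional to $v^re^{-bv^2}$ on $(0,1)$, for some $b>0$. It is thus stochastically smaller than a variable with density $nv^r$.

Suppose further that
$$\int_0^1nv^rw(v)\,dv\le M,\qquad A\le\bar A\le M\le1,\qquad P(\Lambda\notin[c_1,\lambda_1])\ge\omega.$$
Then $E[F(\Lambda)\mid\Lambda>\lambda_1]\le M$, and Lemma 3(b) gives

$$EF(\Lambda)\le1+\bar A-(1+\bar A-M)\,\omega.\tag{12}$$

*The case $r=1$.* Here $c_0=\cos(\pi\beta)$ and $c_1=\cos(\pi\alpha/2)$. For $\alpha\le0.2$ we have $c_0>0.8$ and $f_\alpha(x)\le3x/(5-2x)$. Since $1+2\lambda c_0+\lambda^2\ge(\lambda+0.8)^2$, parts (a) and (c) of Lemma 3 allow $\lambda_1=2$ and
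$$w(v)=\frac{3v}{10-7v}+\frac{3v}{10+2v}.$$
We may take $M=0.63$, because
$$\int_0^12vw(v)\,dv=6\Big(\frac{100}{343}\log\frac{10}3-\frac{27}{98}\Big)+3\Big(25\log\frac65-\frac92\Big)=0.627\ldots$$

As $\rho^2$ is exponential, with $\nu=4/c_1^2$ we have
$$P(c_1\le\Lambda\le2)\le\max_{0\le y\le1}(y-y^\nu)=(1-1/\nu)\,\nu^{-1/(\nu-1)}.$$

- If $\alpha\le0.1$, then $\gamma\ge0.92$ and $\nu\le4.11$. We may take $\bar A=0.37$ and $\omega=0.51$, and (12) gives $EF(\Lambda)<0.993$.
- If $\alpha\le0.2$, then $\gamma\ge0.75$ and $\nu\le4.5$. We may take $\bar A=0.43$ and $\omega=0.49$, and (12) gives $EF(\Lambda)\le1.038$.

*The case $r\ge2$.* Now $\alpha\le0.1$, so
$$f_\alpha(x)\le\frac{11x}{20-9x}\le0.55x+0.45x^2,$$
and $\eta_0\ge180/121>1$ by Lemma 1(c). Lemma 3 allows $\lambda_1=2c_1$ and $w(v)=B+f_\alpha\big((\frac v{2-v})^{\eta_0}\big)$. For $s\ge1$,
$$\Big(\frac v{2-v}\Big)^s\le v^s\Big(\frac{1+v}2\Big)^s\le\frac{v^s+v^{2s}}2.$$
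With $\zeta=\eta_0/n$, it follows that

$$\int_0^1nv^rw(v)\,dv\le B+\frac{0.275}{1+\zeta}+\frac{0.5}{1+2\zeta}+\frac{0.225}{1+4\zeta}.\tag{13}$$

By Lemma 2, any $\omega\le\omega_r:=2\bar\Phi(\sqrt{n/2}\,\log2)$ is admissible. We use the following values.

| Case | $\gamma\ge$ | $\zeta\ge$ | $B\le$ | $\bar A$ | $\omega$ |
|---|---|---|---|---|---|
| $r=2$ | $81/121$ | $0.49$ | $0.094$ | $0.22$ | $0.39$ |
| $r=3$ | $0.494$ | $0.43$ | $0.053$ | $0.16$ | $0.32$ |
| $r\ge4$ | $0.5$ | $0.40$ | $0.023$ | $0.6\,(0.4)^{r/2}$ | $0.27\,(0.8)^{r-4}$ |

The rows are justified as follows.

- For $r=2$, $c_0=1-2\beta\ge9/11$.
- For $r=3$, $\bar G(t)=\frac12-\frac1\pi(\arctan t+\frac t{1+t^2})$. Thus $\bar G(0.99)>0.092>\beta$, which gives $d_0>0.99$ and $\eta_0>\eta(0.99)>1.73$.
- For $r\ge4$, $\eta_0\ge r\gamma\ge r/2$ and $\omega_4>0.27$. The $\chi^2_1$ density is logconvex, hence so is its tail $2\bar\Phi(\sqrt x)$. Therefore $\omega_{r+1}/\omega_r\ge\omega_4/\omega_3>0.8$.

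In each row, (13) is less than $M=0.61$, and $\bar A<(0.39+\bar A)\,\omega$. So (12) is less than 1. □

The remaining cases include large $r$, where the desired inequality becomes an equality in the limit. We must compare the loss caused by the Student tails with the gain caused by the spread of $\Lambda$.

**Lemma 5.** *If $\alpha\le0.1$, $r\ge4$ and $\gamma\le\frac12$, then $EF(\Lambda)<1+j_*$.*

*Proof.* We will show that

$$A\le p,\qquad J_+(2c_0)\le j_*+0.84\,\frac p{\sqrt n},\tag{14}$$

and then that $EF(\Lambda)\le1+J_+(2c_0)-0.88\,p/\sqrt n$.

*Step 1: preliminary bounds.* Put $\xi=r\log(1+d_0^2)=-r\log(1-\gamma)$. Lemma 1(b) gives $\bar\Phi(\sqrt\xi)\le\beta\le\frac1{11}$, so $\xi\ge1.78$. By Lemma 1(d),
$$p=k_r\sqrt\gamma\,e^{-\xi/2}\ge\tfrac38\sqrt{r\gamma}\,e^{-\xi/2}\ge\tfrac13\sqrt{n\gamma}\,e^{-\xi/2}.$$

The ratios of $\gamma$, $\log(1+3\gamma)$ and $\log(1+8\gamma)$ to $-\log(1-\gamma)$ all decrease in $\gamma$. Hence:

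- for $\gamma\le\frac13$, we have $r\gamma\ge0.82\,\xi$, $x_1\le e^{-0.85\xi}$ and $x_2\le e^{-1.6\xi}$;
- for $\gamma\le\frac1{10}$, we have $x_2\le e^{-2.78\xi}$, and also $r\ge\xi/\log\frac{10}9>16$.

For $\frac13\le\gamma\le\frac12$, we have $(1+3\gamma)(1-\gamma)\ge\frac54$ and $(1+8\gamma)(1-\gamma)\ge\frac{22}9$. Since $r\ge4$, this gives $x_1e^{\xi/2}\le0.64$ and $x_2e^{\xi/2}\le0.168$.

In all cases $x_2\le x_1\le\frac14$, and $f_\alpha(x)\le0.62x$ on $[0,\frac14]$. Thus
$$\frac Ap\le\frac{1.66\,x_1e^{\xi/2}}{\sqrt{r\gamma}},\qquad\frac{B\sqrt n}p\le\frac{1.86\,x_2e^{\xi/2}}{\sqrt\gamma}.$$
The first bound is below $0.93$ for $\gamma\ge\frac13$ and below $0.74$ for $\gamma\le\frac13$. The second is below $0.55$ for $\gamma\ge\frac13$ and below $0.84$ for $\frac1{10}\le\gamma\le\frac13$. This proves (14), except for its second part when $\gamma<\frac1{10}$.

*Step 2: the case $\gamma<\frac1{10}$.* Take $\lambda=2c_0$, and define $t>d_0$ by $\bar G(t)=\bar\Phi(x_*)=\frac\alpha2+\kappa\beta j_*$. Then $y=y_+(t)\ge t+2d_0\ge3d_0$. Lemma 1(b) gives $\sqrt r\,t\ge x_*$ and $\sqrt r\,d_0\ge z$, so $\sqrt r\,y\ge x_*+2z$. By (2),
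$$\tfrac\alpha2-Q(t,\lambda)\le\kappa\{\bar G(y)-\bar\Phi(\sqrt r\,y)\}.$$
If $t_+\ge t$, then $J_+(2c_0)\le j_*$. Otherwise, integrating (11) from $t_+$ to $t$ gives
$$J_+(2c_0)-j_*\le\frac2\beta\{\bar G(y)-\bar\Phi(\sqrt r\,y)\}.$$

By Lemma 1(d), $s^2-\log(1+s^2)\le s^4/2$, and $e^{-a^2}\ge1-a$ for $a\ge0$,
$$\sqrt r\,\phi(\sqrt r\,s)\ge k_re^{-rs^2/2}\ge g(s)e^{-rs^4/4}\ge g(s)\big(1-\tfrac12\sqrt r\,s^2\big).$$
Using the identity $\{s(1+s^2)g(s)\}'=\{1-(r-2)s^2\}g(s)$, we obtain
$$J_+(2c_0)-j_*\le\frac{\sqrt r}\beta\int_{3d_0}^\infty s^2g(s)\,ds=\frac{\sqrt r}{\beta(r-2)}\Big\{3d_0(1+9d_0^2)g(3d_0)+\bar G(3d_0)\Big\}.$$

Here $9d_0^2\le1$, $g(3d_0)\le x_2g(d_0)$, and $\bar G(3d_0)\le x_2\beta\le x_2p$ because $\eta_0\ge1$. So the expression in braces is at most $7px_2$. Since $r\ge17$, we have $\sqrt{rn}/(r-2)<1.17$.

Finally, $x_2/\beta\le e^{-2.78\xi}/\bar\Phi(\sqrt\xi)$. This bound decreases for $\xi\ge1$, as $\phi(x)/\bar\Phi(x)\le x+1/x$, and it is below $0.08$ at $\xi=1.78$. Altogether $J_+(2c_0)-j_*\le0.66\,p/\sqrt n$, which completes (14).

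*Step 3: the gain from the spread of $\Lambda$.* Let $H(\lambda)=1+J_+(2c_0)-F(\lambda)$. For $1\le m\le2$, the convexity of $J_+$ and $A\le p$ give $J_+(mc_0)\le J_+(2c_0)+p(2-m)$. Combining this with Lemma 3, $p\le\frac14$ and $\eta_0\ge1$, we find
$$H(mc_0)\ge\begin{cases}p,&m\le1,\\ p(2-m),&1\le m\le2,\\ 1-2/m,&m\ge2.\end{cases}$$

For $0<x<1$, the inequality $H(mc_0)\le px$ therefore forces $2-x\le m\le2/(1-x/4)$. By convexity, the logarithm of the ratio of these endpoints satisfies
$$-\log\{(1-x/2)(1-x/4)\}\le x\log\tfrac83<x.$$
Lemma 2 gives $P(H(\Lambda)>px)\ge1-x\sqrt{n/\pi}$. Since $H\ge0$ and $\sqrt{\pi/n}<1$,
$$EH(\Lambda)\ge p\int_0^{\sqrt{\pi/n}}\big(1-x\sqrt{n/\pi}\big)\,dx=\frac{\sqrt\pi}2\,\frac p{\sqrt n}>0.88\,\frac p{\sqrt n}.$$
Together with (14), this proves the lemma. □

We can now prove the main result.

**Theorem 2.** *In the normal model with unknown variance, for every integer $r\ge1$ and all $\theta\ge0$, $\sigma>0$:*

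(a) *$C_r(\theta,\sigma)>C^*(\alpha)$ for $0<\alpha\le0.1$;*

(b) *$C_r(\theta,\sigma)>1-\frac{3\alpha}2$ for $0<\alpha<1$.*

*Moreover,*

(c) *$\lim_{r\to\infty}C_r(2z\sigma,\sigma)=C^*(\alpha)<1-\frac{3\alpha}2+\frac{\alpha^2}{1+\alpha}$ for $0<\alpha<1$.*

*Hence (a) is the best bound valid for all $r$, and the constant $\frac32$ in (b) cannot be lowered.*

*Proof.* At $\theta=0$ the coverage is $\frac1{1+\alpha}$ by [6, Theorem 1(c)], which exceeds both bounds. So let $\theta>0$.

**(a)** Lemmas 4(a) and 5 together give $EF(\Lambda)<1+j_*$ for every $r$. Apply (7) and (8).

**(b)** For $\alpha\le0.1$, use (a) and Remark 1. The right side of (5) increases in $\alpha$ and equals 1 at $\alpha=\frac13$, so Corollary 1 settles $\alpha\ge\frac13$. Three cases remain.

- Let $r\ge2$ and $0.1<\alpha<\frac13$. By Lemma 1(c), condition (5) holds if
$$12\alpha\Big(\frac{1-\alpha}{1+\alpha}\Big)^2>1-2\alpha-3\alpha^2.$$
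The left side is logconcave and exceeds $0.8$ at both endpoints. The right side is at most $0.77$.
- Let $r=1$ and $0.1<\alpha\le0.2$. Lemma 4(b) gives $EF(\Lambda)<1.04<\frac{1+\alpha}{1-\alpha}$. Apply (7) and (8).
- Let $r=1$ and $0.2<\alpha<\frac13$. Then $d_0>1$, so $\delta\le\bar G(2)/\bar G(1)=\frac4\pi\arctan\frac12<0.6$ by Lemma 1(a). The right side of (5) exceeds $0.625$.

**(c)** Let $\theta=2z\sigma$ and $Z=(X-\theta)/\sigma$. As $r\to\infty$, $(\sqrt r\,T,\sqrt r\,Y)\to(Z,Z+2z)$ in probability, and $G(\cdot/\sqrt r)\to\Phi$ uniformly. In the limiting version of (3), the two sides of the inequality are equal with probability zero. The coverage therefore tends to the known variance coverage at $2z\sigma$, which is $C^*(\alpha)$. The stated inequality follows from $\bar\Phi(x_*)>\alpha/2$. □

## 4. Examples

**(a) (normal linear models)** Let $\mathbf y=\mathbf Zb+\sigma\varepsilon$, where $\varepsilon\sim N_N(0,I)$ and $\mathbf Z$ has full column rank $k<N$. Suppose that $l'b\ge0$, and use the prior $\sigma^{-1}1_{[0,\infty)}(l'b)$. Theorem 2 applies to the HPD interval for $l'b$, with $X=l'\hat b/\{l'(\mathbf Z'\mathbf Z)^{-1}l\}^{1/2}$, $W$ the residual sum of squares, and $r=N-k$. This covers a nonnegative mean, a regression coefficient of known sign, and the difference of two ordered means. The 95% interval has coverage above $0.9273$ for every design.

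**(b) (scale mixtures)** In (a), multiply $\varepsilon$ by an independent positive random variable, as for multivariate Student errors. The distribution of the pivot is unchanged, and so is the interval. Conditioning on the multiplier shows that parts (a) and (b) of Theorem 2 still hold.

**(c) (spherically symmetric errors)** Now let $\varepsilon$ have any spherically symmetric density. The interval is again unchanged, Assumption 2 holds, and $\rho$ is independent of $T$. However, $\rho$ may be highly concentrated, so Lemma 2 is no longer available. Take $k=1$ and $N=r+1$, so that $\rho=\|\varepsilon\|$. With the supremum taken over all such densities and all parameter values,

$$\lim_{\alpha\to0}\ \sup\frac{1-C(\theta)}\alpha=1+\frac1{2-2^{-r}}>\frac32.\tag{15}$$

The upper bound follows from (4), since $\delta\to2^{-r}$. For the lower bound, fix $0<\epsilon<\frac13$ and choose the model so that $1+\epsilon\le\Lambda\le1+2\epsilon$ almost surely. For small $\alpha$ and all $t>d_0$,
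$$\epsilon t\le y_-(t)\le t\le y_+(t)\le(2+3\epsilon)t.$$
By (3), the interval fails to cover at $T=-t$ whenever $\bar G(t)<\min\{\beta,\alpha G(\epsilon d_0)\}$, and this threshold is asymptotic to $\alpha$. Since $\eta\le r$, we also have $\bar G(y_+(t))\ge(2+3\epsilon)^{-r}\bar G(t)$. So the interval fails to cover at $T=t$ whenever
$$\bar G(t)<\frac{\alpha}{2-(1-\alpha)(2+3\epsilon)^{-r}}.$$
Letting $\alpha\to0$ and then $\epsilon\to0$ proves (15). The sharp first order constant for this class is thus $\frac53,\frac{11}7,\frac{23}{15},\dots$ for $r=1,2,3,\dots$, compared with the constant 2 given by (1).

Two questions are not settled here. For $\alpha>0.1$, Theorem 2 places $\inf_{r,\theta,\sigma}C_r(\theta,\sigma)$ between $1-\frac{3\alpha}2$ and $C^*(\alpha)$, but we have not shown that it equals $C^*(\alpha)$. We also do not know whether the minimal coverage for fixed $r$ decreases monotonically in $r$.

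## References

[1] Duisters, K. and Schmidt-Hieber, J. (2020). On frequentist coverage of Bayesian credible sets for estimation of the mean under constraints. arXiv:2003.04406.

[2] Ghashim, E., Marchand, É. and Strawderman, W. E. (2016). On a better lower bound for the frequentist probability of coverage of Bayesian credible intervals in restricted parameter spaces. *Statistical Methodology* **31**, 43–57.

[3] Lewis, T. and Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *Journal of Applied Probability* **18**, 76–90.

[4] Lu, H. and Wu, Q. (2026). Constructing confidence intervals for constrained parameters via valid prior-free inferential models. arXiv:2604.09055.

[5] Mandelkern, M. (2002). Setting confidence intervals for bounded parameters (with discussion). *Statistical Science* **17**, 149–172.

[6] Marchand, É. and Strawderman, W. E. (2006). On the behavior of Bayesian credible intervals for some restricted parameter space problems. *IMS Lecture Notes–Monograph Series* **50**, 112–126.

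[7] Marchand, É. and Strawderman, W. E. (2013). On Bayesian credible sets, restricted parameter spaces and frequentist coverage. *Electronic Journal of Statistics* **7**, 1419–1431.

[8] Marchand, É., Strawderman, W. E., Bosa, K. and Lmoudden, A. (2008). On the frequentist coverage of Bayesian credible intervals for lower bounded means. *Electronic Journal of Statistics* **2**, 1028–1042.

[9] Roe, B. and Woodroofe, M. (2000). Setting confidence belts. *Physical Review D* **63**, 013009.

[10] Wallace, D. L. (1959). Bounds on normal approximations to Student's and the chi-square distributions. *Annals of Mathematical Statistics* **30**, 1121–1130.

[11] Zhang, T. and Woodroofe, M. (2003). Credible and confidence sets for restricted parameter spaces. *Journal of Statistical Planning and Inference* **115**, 479–490.
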